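# One Lyapunov Inequality for Quantized Distributed Optimization with Feedback over Time-Varying Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*— A short proof is given for the theorem of Reisizadeh, Touri, and Mohajer that decentralized gradient descent with quantized messages and error feedback converges at the rate $\mathcal O(T^{-1})$ for strongly convex costs over time-varying networks. The error is measured in a norm that looks a fixed number of mixing steps ahead, which reduces the analysis to a single one-step inequality. An induction on this inequality gives the strongly convex rate, and summing it gives the rate $\mathcal O(T^{-1/2}\ln T)$ for convex costs. The proof needs no bound on the gradients and no condition on the step-size shift. The admissible quantizer distortion depends only on the smallest nonzero mixing weight.**

## I. Introduction

Agents that minimize a sum of private costs over a network must exchange their iterates, and on links of limited capacity these messages have to be quantized. A natural remedy for the resulting noise is to quantize only the difference between an iterate and the copy that the neighbors already hold. Reisizadeh, Touri, and Mohajer [1] showed that this feedback gives a mean-square error of $\mathcal O(T^{-1})$ for strongly convex costs, even over directed, time-varying networks. This paper gives a simpler proof of that theorem and of its companion for convex costs.

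**Related Works.** Decentralized gradient methods over time-varying graphs were analyzed with exact messages in [2]. Compression of differences over fixed networks was studied in [3]–[5], and a two-time-scale method without feedback, with rate $\mathcal O(T^{-1/2})$, in [6].

The only earlier proof that we know of the theorem considered here is that of [1]. It unrolls the dynamics to bound the disagreement by a convolution of past quantization errors. It then derives a second recursion for those errors and closes the pair by a joint induction. A third recursion, for the average state, is unrolled and estimated by a sum-product lemma.

For uncompressed methods, [7] and [8] avoid gradient bounds while still estimating the disagreement and the average separately. The contraction framework of [9] is elementary, but needs weights that are symmetric, at least in expectation. Closest in technique is the work of Alghunaim [10] on gradient tracking. There, a time-varying quadratic norm turns contraction over a window into a one-step identity for the disagreement, which leads to coupled recursions for the average and the disagreement.

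We claim no priority for using a time-varying norm, and our other tools are also known. Summing a norm along finitely many steps of a trajectory is a converse Lyapunov construction [11]. Adding the error of a compression memory to a Lyapunov function appears in [4], [12]. We also use the basic inequality for averaged operators [13], Doeblin's minorization argument, and an induction in the style of Chung [14]. The forms we need are proved below.

**Contributions.** We put a look-ahead norm on the *whole* error, chosen so that one mixing step dissipates two quantities. The first is the length of that step, which pays for the next quantization error. The second is the disagreement, which pays for the mismatch between the local gradients. One inequality (Proposition 1) then replaces the three recursions of [1]. No convolution, joint induction, or sum-product estimate is needed, and no rate is ever derived for the disagreement or for the quantization error on its own. The only result used without proof is the textbook fact (4) on smooth convex functions.

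**Notation and Basic Terminology.** Let $[n]=\{1,\dots,n\}$. Points of $\mathbb R^d$ are rows and carry the Euclidean norm. The column $\mathbf r\in\mathbb R^n$ has positive entries summing to one, and $\mathbf 1$ is the all-one column. For $n\times d$ matrices with rows $U_i$ and $U_i'$, we always use
$$\langle U,U'\rangle:=\sum_{i=1}^n r_i\langle U_i,U_i'\rangle,\qquad \|U\|^2:=\langle U,U\rangle,$$
so that $\|U\|$ is the $\mathbf r$-norm of [1]. The matrices $\bar U:=\mathbf 1\mathbf r^TU$ and $U^\perp:=U-\bar U$ are orthogonal. Inequalities between vectors or matrices are entrywise. Constants in $\mathcal O(\cdot)$ may depend on anything except the iteration number.

## II. Problem Setup and Main Results

We first recall the model of [1], and then state the results.

### A. Problem Setup

There are $n\ge2$ agents, and agent $i$ holds a differentiable cost $f_i:\mathbb R^d\to\mathbb R$. They seek a minimizer $\mathbf x^\star$ of $f:=\sum_i r_if_i$. Agent $j$ has a state $\mathbf x_j(t)$, of which all its potential out-neighbors hold the same copy $\hat{\mathbf x}_j(t)$. Given weight matrices $W(t)$ and a quantizer $Q$, the updates for $t\geq1$ are
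$$\hat{\mathbf x}_j(t)=\hat{\mathbf x}_j(t-1)+Q\big(\mathbf x_j(t)-\hat{\mathbf x}_j(t-1)\big),\tag{1}$$
$$\mathbf x_i(t+1)=W_{ii}(t)\mathbf x_i(t)+\sum_{j\ne i}W_{ij}(t)\hat{\mathbf x}_j(t)-\alpha(t)\nabla f_i(\mathbf x_i(t)).$$
The initial values $\mathbf x_i(1)$ and $\hat{\mathbf x}_i(0)$ are arbitrary. The step-size is $\alpha(t)=\alpha_0/(t+\tau)^\nu$, with $\alpha_0>0$, $\tau\ge0$, and $\nu\in(0,1]$.

Let $X(t)$, $\hat X(t)$, and $F(t)$ have rows $\mathbf x_i(t)$, $\hat{\mathbf x}_i(t)$, and $\nabla f_i(\mathbf x_i(t))$. Write $D(t):=\hat X(t)-X(t)$, and let $W_D(t)$ be the diagonal part of $W(t)$. Then
$$X(t+1)=W(t)X(t)-\alpha(t)F(t)+E(t),\qquad E(t):=(W(t)-W_D(t))D(t).\tag{2}$$

### B. Assumptions

*Assumption 1 (**Quantizer Assumption**):* Each call to $Q$ uses fresh randomness, and for all $\mathbf x$,
$$\mathbb E[Q(\mathbf x)]=\mathbf x,\qquad \mathbb E\|Q(\mathbf x)-\mathbf x\|^2\le\omega\|\mathbf x\|^2.\tag{3}$$
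Here $\omega\le\omega_0:=\eta/8$, with $\eta$ as in Assumption 2.

*Assumption 2 (**Connectivity Assumption**):* The matrices $W(t)$ are deterministic and nonnegative. There are $\eta>0$ and an integer $B\ge1$ such that, for every $t\ge1$:

(a) $W(t)\mathbf 1=\mathbf 1$ and $\mathbf r^TW(t)=\mathbf r^T$.

(b) Every nonzero entry of $W(t)$ is at least $\eta$.

(c) The edges $(j,i)$ with $W_{ij}(k)>0$ for some $k\in\{t+1,\dots,t+B\}$ form a strongly connected graph on $[n]$.

(d) The diagonal entries of $W(t)$ are positive.

*Assumption 3 (**Objective Function Assumptions**):* Each $f_i$ is convex with an $L$-Lipschitz gradient, and $f$ has a minimizer $\mathbf x^\star$.

By [15, Theorem 2.1.5], such functions satisfy, for all $\mathbf x,\mathbf y$,
$$\begin{gathered}0\le f_i(\mathbf y)-f_i(\mathbf x)-\langle\nabla f_i(\mathbf x),\mathbf y-\mathbf x\rangle\le\tfrac L2\|\mathbf y-\mathbf x\|^2,\\ \|\nabla f_i(\mathbf x)-\nabla f_i(\mathbf y)\|^2\le L\langle\nabla f_i(\mathbf x)-\nabla f_i(\mathbf y),\mathbf x-\mathbf y\rangle.\end{gathered}\tag{4}$$

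*Remark 1:* In [1] the gradients are also assumed bounded on all of $\mathbb R^d$. No strongly convex function has this property (see, e.g., [9]), so the hypothesis must be relaxed for the strongly convex theorem to have content. We drop it from both theorems.

*Remark 2:* Condition (d) is not listed in [1]. However, the proof there uses a geometric contraction of the products of the $W(t)$, which (a)–(c) alone do not imply. Section IV shows that the conclusions themselves can fail under (a)–(c), and (d) is the standard way to exclude this. If one prefers to assume the contraction directly, our proof applies as well (Remark 4).

### C. Main Results and Discussion

**Strongly Convex Objectives.** As in [1], call $f_i$ $\mu$-strongly convex, for $\mu>0$, if $\langle\nabla f_i(\mathbf x)-\nabla f_i(\mathbf y),\mathbf x-\mathbf y\rangle\ge\mu\|\mathbf x-\mathbf y\|^2$ for all $\mathbf x,\mathbf y$.

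*Theorem 1:* Let Assumptions 1–3 hold, and let every $f_i$ be $\mu$-strongly convex. Suppose that $\nu\in(0,1)$, or that $\nu=1$ and $\alpha_0>1/\mu$. Then, for every $\tau\ge0$,
$$\mathbb E\|X(T)-\mathbf 1\mathbf x^\star\|^2=\mathcal O(T^{-\nu}).$$

*Remark 3:* Theorem 1 of [1] asks for a large shift $\tau$ and, when $\nu=1$, for $\alpha_0\ge\frac{\mu+L}{\mu L}=\frac1\mu+\frac1L$. Its parameter range is therefore contained in ours. The threshold $\omega_0$ is left implicit in [1], but closing its recursions (12) and (14) requires $\omega\le\eta\,(\min_i r_i)^2/(12Bn^3)$, which is smaller than $\eta/8$.

**Convex Objectives.** The next statement covers Theorem 2 and Corollary 1 of [1], and includes the endpoint $\theta=1$.

*Theorem 2:* Let Assumptions 1–3 hold, and put $e_i(t):=\mathbb E[f(\mathbf x_i(t))]-f(\mathbf x^\star)$. For all $i\in[n]$, $\tau\ge0$, and $\theta\in(0,1]$,
$$\Big[\frac1T\sum_{t=1}^Te_i(t)^\theta\Big]^{1/\theta}=\begin{cases}\mathcal O\big(T^{-\min\{\nu,1-\nu\}}\big),&\nu\ne1/2,\\ \mathcal O\big(T^{-1/2}\ln T\big),&\nu=1/2.\end{cases}$$
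The same bounds hold for $\mathbb E\big[f\big(\frac1T\sum_{t=1}^T\mathbf x_i(t)\big)\big]-f(\mathbf x^\star)$.

## III. Proofs and Discussions

The proof consists of one lemma on the network and one proposition on the algorithm.

First, if $N\ge0$, $N\mathbf 1\le c\mathbf 1$, and $\mathbf r^TN\le c\,\mathbf r^T$, then the Cauchy–Schwarz inequality gives
$$\|NU\|^2\le\sum_ir_i\Big(\sum_jN_{ij}\Big)\Big(\sum_jN_{ij}\|U_j\|^2\Big)\le c^2\|U\|^2.\tag{5}$$
In particular, $W(t)$ and $W(t)-W_D(t)$ do not increase the norm.

Let $m:=nB$, $\Phi_0(t):=I$, and $\Phi_k(t):=W(t+k-1)\cdots W(t)$. Define the *look-ahead norm* by
$$\|U\|_t^2:=\frac12\|U\|^2+\frac1{2m}\sum_{k=0}^{m-1}\|\Phi_k(t)U\|^2,$$
and let $\langle\cdot,\cdot\rangle_t$ be its inner product. Each $\Phi_k(t)$ is nonexpansive and satisfies $\Phi_k(t)\mathbf 1=\mathbf 1$ and $\mathbf r^T\Phi_k(t)=\mathbf r^T$. Hence
$$\tfrac12\|U\|^2\le\|U\|_t^2\le\|U\|^2,\qquad\langle\bar U,U'\rangle_t=\langle\bar U,U'\rangle.\tag{6}$$
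Put $\delta:=\eta^m$ and $\gamma:=\delta/(4m)$. By Assumptions 2-(c) and 2-(d), some row of some $W(t)$ has two positive entries, so $\eta,\gamma\le1/2$.

*Lemma 1:* Under Assumption 2, for all $U$ and $t\ge1$,
$$\|W(t)U\|_{t+1}^2+\frac\eta2\|W(t)U-U\|^2+2\gamma\|U^\perp\|^2\le\|U\|_t^2.$$

*Proof of Lemma 1:* Write $W=W(t)$ and $P=\Phi_m(t)$. Since $\Phi_k(t+1)W=\Phi_{k+1}(t)$, the sums telescope:
$$\|U\|_t^2-\|WU\|_{t+1}^2=\frac12\big(\|U\|^2-\|WU\|^2\big)+\frac1{2m}\big(\|U\|^2-\|PU\|^2\big).\tag{7}$$

For the first bracket, apply (5) to $N=W-\eta I$ with $c=1-\eta$. This gives
$$(1-\eta)\|WU\|^2+\eta\|WU-U\|^2-\eta(1-\eta)\|U\|^2=\|WU-\eta U\|^2\le(1-\eta)^2\|U\|^2.$$
Rearranging shows that the first bracket is at least $\frac{\eta}{1-\eta}\|WU-U\|^2\ge\eta\|WU-U\|^2$.

For the second bracket, fix $j$. The set $\{i:[\Phi_k(t)]_{ij}>0\}$ equals $\{j\}$ at $k=0$, and by Assumption 2-(d) it never shrinks as $k$ grows. By Assumption 2-(c), it gains an element in each window of $B$ steps until it equals $[n]$. The times $t+1,\dots,t+m-1$ contain $n-1$ disjoint windows. So every entry of $P$ is positive, and hence at least $\delta$ by Assumption 2-(b).

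Now (5), applied to $N=P-\delta\mathbf 1\mathbf r^T$ with $c=1-\delta$, yields $\|PU^\perp\|=\|NU^\perp\|\le(1-\delta)\|U^\perp\|$. Since $PU=\bar U+PU^\perp$ is an orthogonal sum, the second bracket equals $\|U^\perp\|^2-\|PU^\perp\|^2\ge\delta\|U^\perp\|^2$. ■

The updates commute with a common translation of the costs, states, and copies, so from now on we take $\mathbf x^\star=0$. Let $G$ have rows $\nabla f_i(0)$, and put $\Delta(t):=F(t)-G$. Optimality of $\mathbf x^\star$ and (4) give
$$\mathbf r^TG=0,\qquad\|\Delta(t)\|^2\le L\langle X(t),\Delta(t)\rangle.\tag{8}$$
Our Lyapunov function is
$$V(t):=\mathbb E\big[\|X(t)\|_t^2+2\|D(t)\|^2\big].$$
It is finite for every $t$, by induction from (1)–(3) and the Lipschitz continuity of the gradients.

*Proposition 1:* Let Assumptions 1–3 hold, and put $\xi:=4\|G\|^2/\gamma$. Whenever $\alpha(t)\le\gamma/(16L)$,
$$V(t+1)\le V(t)-\mathbb E\Big[\alpha(t)\langle X(t),\Delta(t)\rangle+\gamma\|X(t)^\perp\|^2+\tfrac12\|D(t)\|^2\Big]+\xi\alpha^2(t).\tag{9}$$

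*Proof of Proposition 1:* We omit the argument $t$ and set $M:=WX-\alpha F$. By (2),
$$X(t+1)=M+E,\qquad X(t+1)-\hat X=(M-X)+(E-D).$$
Condition on all calls to $Q$ before time $t$. Then $X$ and $M$ are fixed, while $D$ and $E$ have mean zero by (1) and (3). So the cross terms in both sums vanish in expectation. Moreover, $\|E\|_{t+1}\le\|E\|\le\|D\|$ by (5) and (6), and $\mathbb E\|D(t+1)\|^2\le\omega\,\mathbb E\|X(t+1)-\hat X\|^2$ by (1) and (3). As $8\omega\le\eta\le1/2$, we obtain
$$\begin{aligned}V(t+1)&\le\mathbb E\big[\|M\|_{t+1}^2+\|D\|^2+2\omega\big(\|M-X\|^2+4\|D\|^2\big)\big]\\&\le\mathbb E\big[S+\tfrac32\|D\|^2\big],\qquad\text{where } S:=\|M\|_{t+1}^2+\tfrac\eta4\|M-X\|^2.\end{aligned}\tag{10}$$

The rest is deterministic. Expand $\|M\|_{t+1}^2$, use $\frac\eta4\|M-X\|^2\le\frac\eta2\|WX-X\|^2+\alpha^2\|F\|^2$, and apply Lemma 1:
$$S\le\|X\|_t^2-2\gamma\|X^\perp\|^2-2\alpha\langle WX,F\rangle_{t+1}+2\alpha^2\|F\|^2.$$
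Put $b:=\|F\|+\|\Delta\|$. Since $WX=\bar X+WX^\perp$ and $\langle\bar X,G\rangle=0$, (6) gives
$$\langle WX,F\rangle_{t+1}=\langle X,\Delta\rangle-\langle X^\perp,\Delta\rangle+\langle WX^\perp,F\rangle_{t+1}\ge\langle X,\Delta\rangle-b\|X^\perp\|.$$
Using $2\alpha b\|X^\perp\|\le\gamma\|X^\perp\|^2+\alpha^2b^2/\gamma$ and $2\|F\|^2\le b^2/\gamma$, we get
$$S\le\|X\|_t^2-\gamma\|X^\perp\|^2-2\alpha\langle X,\Delta\rangle+2\alpha^2b^2/\gamma.$$
Finally, (8) gives $b^2\le(\|G\|+2\|\Delta\|)^2\le2\|G\|^2+8L\langle X,\Delta\rangle$. Since $\alpha\le\gamma/(16L)$, the last term in the bound on $S$ is at most $\xi\alpha^2+\alpha\langle X,\Delta\rangle$. Substituting into (10) proves (9). ■

Since $\alpha(t)\to0$, there is a $t_0$ such that Proposition 1 applies for all $t\ge t_0$.

*Proof of Theorem 1:* Strong convexity and (6) give $\langle X,\Delta\rangle\ge\mu\|X\|^2\ge\mu\|X\|_t^2$. Also $\mu\alpha(t)\le L\alpha(t)\le1/4$ for $t\ge t_0$. So (9) implies
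$$V(t+1)\le(1-\mu\alpha(t))V(t)+\xi\alpha^2(t),\qquad t\ge t_0.$$
In both cases of the theorem, there are $\epsilon>0$ and $t_1\ge t_0$ such that $1/(t+\tau)\le(\mu-\epsilon)\alpha(t)$ for all $t\ge t_1$. For these $t$,
$$\frac{\alpha(t+1)}{\alpha(t)}\ge\frac{t+\tau}{t+\tau+1}\ge1-(\mu-\epsilon)\alpha(t).$$
Let $A:=\max\{\xi/\epsilon,\,V(t_1)/\alpha(t_1)\}$. If $V(t)\le A\alpha(t)$ for some $t\ge t_1$, then
$$V(t+1)\le A\alpha(t)\big(1-\mu\alpha(t)+\epsilon\alpha(t)\big)\le A\alpha(t+1).$$
By induction and (6), $\mathbb E\|X(T)\|^2\le2V(T)\le2A\alpha(T)$ for all $T\ge t_1$. ■

*Proof of Theorem 2:* Apply the first line of (4) to $f_j$ at $\mathbf x=\mathbf x_j$, taking the upper bound with $\mathbf y=\mathbf x_i$ and the lower bound with $\mathbf y=0$. This gives
$$f_j(\mathbf x_i)-f_j(0)\le\langle\nabla f_j(\mathbf x_j),\mathbf x_i\rangle+\tfrac L2\|\mathbf x_i-\mathbf x_j\|^2.$$
Put $Y:=\mathbf 1\mathbf x_i-X$ and average over $j$ with weights $r_j$. By (8) and $\langle\Delta,Y\rangle\le\frac1{2L}\|\Delta\|^2+\frac L2\|Y\|^2$,
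$$f(\mathbf x_i)-f(0)\le\langle\Delta,X+Y\rangle+\tfrac L2\|Y\|^2\le\tfrac32\langle X,\Delta\rangle+L\|Y\|^2.$$
Here $\|Y\|^2=\|\mathbf x_i-\mathbf r^TX\|^2+\|X^\perp\|^2\le(2/r_i)\|X^\perp\|^2$. For $t\ge t_0$ we have $L\alpha(t)\le\gamma$, so (9) yields
$$\alpha(t)e_i(t)\le\frac2{r_i}\big(V(t)-V(t+1)+\xi\alpha^2(t)\big).$$
Sum over $t_0\le t\le T$, and absorb the terms with $t<t_0$ into the constant. Since $e_i(t)\ge0$ and $\alpha(t)\ge\alpha(T)$,
$$\frac1T\sum_{t=1}^Te_i(t)=\mathcal O\bigg(\frac{1+\sum_{t=1}^T\alpha^2(t)}{T\alpha(T)}\bigg).$$
This is the claimed bound for $\theta=1$. Jensen's inequality extends it to $\theta<1$ and to the time-averaged state. ■

*Remark 4:* Replace Assumptions 2-(b)–(d) by the estimate used in [1], namely $\|\Phi_k(t)U^\perp\|^2\le\kappa(1-\lambda)^k\|U^\perp\|^2$ with constants $\kappa>0$ and $\lambda\in(0,1)$. Choose $m\ge1$ with $\kappa(1-\lambda)^m\le1/2$. Then (7) is at least $\|U^\perp\|^2/(4m)$. Since $\|WU-U\|\le2\|U^\perp\|$, Lemma 1 holds with both $\eta$ and $\gamma$ replaced by $1/(16m)$. The later proofs are unchanged, so both theorems hold with $\omega_0=1/(128m)$, even if some diagonal entries vanish.

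*Remark 5:* The choice $\delta=\eta^{nB}$ is crude and makes the constants in $\mathcal O(\cdot)$ large. It affects neither the exponents nor the threshold $\eta/8$. Any sharper bound on the second bracket of (7) can be used in its place.

## IV. Counterexamples

The following examples justify Remark 2. Both use $d=1$, uniform $\mathbf r$, and exact messages $Q(x)=x$. Both satisfy Assumptions 2-(a)–(c), but not 2-(d).

*Example 1:* Let $n=2$, and let every $W(t)$ swap the two agents. Take $f_1(x)=h(x-1)$ and $f_2(x)=h(x+1)$, where $h$ is even and $h'$ is strictly increasing, so that $x^\star=0$. Starting from $X(1)=0$, we have $X(t)=(z(t),-z(t))^T$ with
$$z(t+1)=-z(t)+\alpha(t)h'(1-z(t)).$$
If $z(t)\le0$, then $z(t+1)>|z(t)|$ and
$$z(t+2)<z(t)-\big(\alpha(t)-\alpha(t+1)\big)h'(1)\le z(t).$$
Hence $|z(t)|\ge|z(3)|>0$ for all $t\ge3$, for any $\alpha_0$, $\tau$, and $\nu$. With $h(x)=x^2/2$, the conclusion of Theorem 1 fails. With $h(x)=\sqrt{1+x^2}$, whose derivative is bounded, the conclusion of Theorem 2 fails for every $\nu<1$.

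*Example 2:* Assuming bounded gradients along the trajectory does not help. Let $n=4$, let $W(t)=W$ be the cyclic shift, and take $f_i(x)=x^2/2$, $\nu=1$, and $X(1)=(1,0,-1,0)^T$. Every iterate has the form $(u,v,-u,-v)^T$, so $\langle X(t),WX(t)\rangle=0$ and
$$\|X(t+1)\|^2=(1+\alpha^2(t))\|X(t)\|^2.$$
The iterates and their gradients stay bounded, but $X(t)$ does not tend to $\mathbf 1x^\star=0$.
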